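# Testing for inner envelopes: two is the smallest universal multiplier of the degrees of freedom

Claude

*Autonomous unpublished manuscript*

## Summary

The inner envelope model splits the response of a multivariate linear regression into three orthogonal parts, and its dimension can be selected by chi-squared likelihood ratio tests. We study these tests uniformly over the parameter space, for normal errors, fixed dimensions and large samples. The usual calibration is not valid: in suitable dimensions its asymptotic size is arbitrarily close to one. Doubling the degrees of freedom restores validity in all dimensions, with no condition on signal strength or eigenvalue gaps, and no smaller constant multiple does so. Both statements follow from upper and lower bounds for general three-way decompositions, a class for which no constant multiple suffices. We also give a uniformly valid inner envelope test that agrees asymptotically with the usual one when the coefficient matrix has full rank and the error covariance matrix has distinct eigenvalues.

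*Some key words*: Asymptotic size; Dimension selection; Inner envelope; Likelihood ratio test; Reducing subspace; Singularity.

## 1. Introduction

We work with $n$ independent observations from the regression

$$Y=\mu+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$

where $Y\in\mathbb R^r$, $X\in\mathbb R^p$, and $\mu$, $\beta\in\mathbb R^{r\times p}$ and $\Sigma>0$ are unknown. The predictors are fixed and centred, with nonsingular sample covariance matrix. Our hypotheses are invariant under linear transformations of $X$, so we take that matrix to be $I_p$.

Envelope methods estimate $\beta$ efficiently by tying it to the reducing subspaces of $\Sigma$. Cook et al. (2010) split the response in two. Su & Cook (2012) admitted a third part, which they called a confounder. Their inner envelope model can give gains even when no part of the response can be discarded; Ma et al. (2022) developed a semiparametric version. Any use of the model depends on inferring its dimension $d$. One proposal of Su & Cook is to refer the likelihood ratio statistic to $\chi^2_{d(r-p)}$. This is the correct limit at a fixed smooth point of the model. It does not guarantee error control at any sample size, because the model has singularities where eigenvalues of $\Sigma$ meet or $\beta$ loses rank, and the truth may lie near one.

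Limits at a fixed singularity are governed by the tangent cone (Chernoff, 1954; Drton, 2009). Behaviour near singularities has been studied in particular models (Mitchell et al., 2019; Concordet, 2026). For tests of rank with Kronecker covariance structure, the usual degrees of freedom remain valid (Schott, 1984; Guggenberger et al., 2012, 2024). Andrews & Mikusheva (2016) gave general bounds in terms of the curvature of the null hypothesis, but the curvature of the inner envelope model is unbounded. To our knowledge, the uniform validity of the inner envelope test has not been settled.

We (a) give an explicit number of degrees of freedom that is uniformly valid for every three-way decomposition; (b) show that the added term is nearly all needed in a range of dimensions; and (c) deduce that the smallest multiplier valid for all inner envelope tests is exactly two. The errors are normal throughout, and the dimensions are fixed as $n\to\infty$.

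We write $\|A\|$ for the spectral norm, $\nabla^2f$ for the Hessian of $f$, and $P_j$ for the projection onto a subspace $\mathcal S_j$. The parameter $\theta=(\beta,\Sigma)$ ranges over an open subset of the space of pairs $h=(B,S)$, with $B\in\mathbb R^{r\times p}$ and $S$ symmetric. We identify this space with $\mathbb R^N$, $N=rp+r(r+1)/2$, using the norm $|h|^2=\operatorname{tr}(B^{\mathrm T}B)+\operatorname{tr}(S^2)/2$. The Fisher metric at $\theta$ is

$$g_\theta(h,h)=\operatorname{tr}(B^{\mathrm T}\Sigma^{-1}B)+\operatorname{tr}\{(\Sigma^{-1}S)^2\}/2 .$$

## 2. Three-way decompositions

Su & Cook (2012, § 3·1) start from an orthogonal decomposition $\mathbb R^r=\mathcal S_1\oplus\mathcal S_2\oplus\mathcal S_3$ such that

$$P_3Y\mid X\sim P_3Y,\qquad P_1Y\perp\!\!\!\perp(P_2Y,P_3Y)\mid X.\tag{2}$$

Under (1), this says that $P_3\beta=0$ and that $\mathcal S_1$ reduces $\Sigma$. The confounder is $P_2Y$.

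Let the three subspaces have dimensions $u$, $m$ and $q$, and put $k=p-m$. We assume that $k\geqslant1$ and $q\geqslant1$, since otherwise (2) is no restriction. Let $M$ be the set of $\theta$ for which such a decomposition exists. Equivalently, $\theta\in M$ if $\Sigma$ has a reducing subspace $\mathcal S_1$ of dimension $u$ with $\operatorname{rank}\{(I-P_1)\beta\}\leqslant m$. The rank condition holds if and only if $\beta\mathcal A\subseteq\mathcal S_1$ for some $k$-dimensional subspace $\mathcal A$ of $\mathbb R^p$.

The choice $m=0$ gives the envelope model, and $u=0$ gives reduced rank regression. The inner envelope is the largest reducing subspace of $\Sigma$ contained in $\operatorname{span}(\beta)$. For $1\leqslant d\leqslant p<r$, the inner envelope model of dimension $d$ corresponds to

$$u=k=d,\qquad m=p-d,\qquad q=r-p.\tag{3}$$

Su & Cook also require $\beta$ to have rank $p$. Under (3) such parameters are dense in $M$, so this does not alter the maximized likelihood.

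Let $\hat\theta=(\hat\beta,\hat\Sigma)$ be the unrestricted maximum likelihood estimator. The likelihood ratio statistic is $\Lambda_n=n\inf_{\theta\in M}D(\hat\theta,\theta)$, where

$$D(\hat\theta,\theta)=\operatorname{tr}\{(\hat\beta-\beta)^{\mathrm T}\Sigma^{-1}(\hat\beta-\beta)\}+\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-r.$$

Counting parameters gives the nominal degrees of freedom $\nu_0=kq$, which is $d(r-p)$ under (3).

## 3. Uniform calibration

### 3·1. *Motivation*

The effect of the confounder can be seen by moving $\mathcal S_1$ and $\mathcal A$. Fix $\theta\in M$, and choose orthonormal coordinates in which these subspaces are spanned by the first $u$ and the first $k$ coordinate vectors. Then

$$\beta=\begin{pmatrix}\beta_{11}&\beta_{12}\\0&\beta_{22}\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\Omega_1&0\\0&\Omega_0\end{pmatrix},$$

where $\beta_{12}$ is $u\times m$. Let $\mathcal L=\{(B,S):B_{21}=0,\ S_{21}=0\}$. All parameters in $\mathcal L$ belong to $M$. Let $\mathcal N$ consist of the pairs whose only nonzero blocks are $B_{21}$, $S_{21}$ and $S_{12}$. The spaces $\mathcal L$ and $\mathcal N$ are orthogonal complements under $g_\theta$.

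Take $\xi=(K,J)$ with $K\in\mathbb R^{(r-u)\times u}$ and $J\in\mathbb R^{m\times k}$. Rotate $\Sigma$ and $\mathcal S_1$ by

$$\exp\left\{t\begin{pmatrix}0&-K^{\mathrm T}\\K&0\end{pmatrix}\right\}.$$

For small $t$, the rotated $\mathcal S_1$ is the graph of a matrix $K(t)=tK+O(t^3)$. Replace $\mathcal A$ by the graph of $tJ$, and the zero block of $\beta$ by $K(t)(\beta_{11}+t\beta_{12}J)-t\beta_{22}J$. This gives a curve in $M$,

$$\theta(t)=\theta+t\,T\xi+t^2R(\xi)+O(t^3).\tag{4}$$

Here $T\xi\in\mathcal N$ has blocks

$$B_{21}=K\beta_{11}-\beta_{22}J,\qquad S_{21}=K\Omega_1-\Omega_0K,$$

while $R(\xi)$ has $B_{21}=K\beta_{12}J$ and $S_{21}=0$.

The product $K\beta_{12}J$ is absent when $u=0$ or $m=0$. Otherwise it can bend $M$ so sharply that, on the scale of the sampling error, $M$ has fewer dimensions than it has parameters. We shall bound the number of dimensions that can be lost.

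### 3·2. *Definitions*

The asymptotic size of a test is the upper limit, as $n\to\infty$, of its largest rejection probability over $M$.

**Definition 1.** *The uniform degrees of freedom $\nu^*$ is the infimum of the $\nu>0$ such that*

$$\limsup_{n\to\infty}\ \sup_{\theta\in M}\operatorname{pr}_\theta(\Lambda_n>x)\leqslant\operatorname{pr}(\chi^2_\nu>x)\qquad(x>0).\tag{5}$$

Given any sequence $\theta_n=(\beta_n,\Sigma_n)\in M$, put

$$\theta_n(h)=(\beta_n+n^{-1/2}\Sigma_n^{1/2}B,\ \Sigma_n+n^{-1/2}\Sigma_n^{1/2}S\Sigma_n^{1/2}),\qquad M_n=\{h:\theta_n(h)\in M\}.$$

The functions $\operatorname{dist}(\cdot,M_n)$ are 1-Lipschitz and vanish at zero. Hence every subsequence has a further subsequence along which they converge locally uniformly. The limit is $\operatorname{dist}(\cdot,M_\infty)$, where $M_\infty$ is the closed set of limits of points $h_n\in M_n$. We call $M_\infty$ a local limit of $M$.

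**Proposition 1.** *Along such a subsequence, $\Lambda_n$ converges in distribution under $\theta_n$ to $\operatorname{dist}^2(Z,M_\infty)$, where $Z\sim N(0,I_N)$.*

A local limit need not be a manifold or a cone. We therefore use a notion of curvature that applies to arbitrary closed sets. It is the $(N-\nu,0)$ property of White (2016), restricted to quadratic test functions.

**Definition 2.** *Let $1\leqslant\nu<N$ be an integer. A closed set $C\subseteq\mathbb R^N$ has defect at most $\nu$ if, whenever the restriction to $C$ of a quadratic polynomial $f$ has a local maximum, there are orthonormal vectors $e_1,\ldots,e_{N-\nu}$ with $\sum_ie_i^{\mathrm T}(\nabla^2f)e_i\leqslant0$.*

**Proposition 2.** *If $C$ contains the origin and has defect at most $\nu$, then $\operatorname{dist}^2(Z,C)$ is stochastically no larger than $\chi^2_\nu$.*

Klartag (2018) proved this inequality for zero sets of holomorphic maps, by stochastic localization. Our proof bounds the Laplacian of the squared distance and then uses the heat equation. For smooth submanifolds, such Laplacian bounds and their consequences for Brownian motion are developed by Thompson (2016).

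### 3·3. *An upper bound*

Define

$$\nu_1=kq+\min(k,q)\min(u,m).$$

**Proposition 3.** *Every local limit of $M$ has defect at most $\nu_1$.*

**Theorem 1.** *Under model* (1)*, inequality* (5) *holds with $\nu=\nu_1$. In particular, $\nu^*\leqslant\nu_1$.*

The supremum in (5) is over all of $M$. The eigenvalues of $\Sigma$ may coincide or have unbounded ratios, and $\beta$ may have any magnitude and be of deficient rank. The added term vanishes when the decomposition has only two parts. Proofs are given in the Appendix.

### 3·4. *A lower bound*

The next result shows that the added term reflects a real loss of dimension.

**Theorem 2.** *Let $s$ be an integer with $2\leqslant s\leqslant\min(k,q)$, $s<u$ and $m\geqslant u(s-1)-s$. Put*

$$\nu_2=kq+u(s-1)-s^2.$$

*Under model* (1) *there is a convergent sequence $\theta_n\in M$ such that*

$$\liminf_{n\to\infty}\operatorname{pr}_{\theta_n}(\Lambda_n>x)\geqslant\operatorname{pr}(\chi^2_{\nu_2}>x)\qquad(x>0).$$

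*In particular, $\nu^*\geqslant\nu_2$. Each $\Sigma_n$ has distinct eigenvalues. Under* (3)*, each $\beta_n$ has rank $p$ and its inner envelope has dimension exactly $d$.*

When Theorem 2 applies with $s=\min(k,q)$, the two theorems give

$$1-\frac1s-\frac su\leqslant\frac{\nu^*-\nu_0}{\nu_1-\nu_0}\leqslant1.$$

Thus nearly all of the correction is needed when $s$ and $u/s$ are large. The case $k=q=2$, $m=u-2\geqslant1$ has $\nu_0=4$ and $\nu^*\geqslant u$. No constant multiple of the nominal degrees of freedom is therefore valid for all decompositions (2).

### 3·5. *Inner envelopes*

The link $u=k$ in (3) keeps the ratio bounded.

**Corollary 1.** *For the inner envelope test under model* (1)*, inequality* (5) *holds with*

$$\nu_1=d(r-p)+\min(d,r-p)\min(d,p-d)\leqslant2d(r-p).$$

*Moreover,*

$$\sup_{1\leqslant d\leqslant p<r}\ \frac{\nu^*}{d(r-p)}=2.$$

The bounds also determine when the correction matters for large $d$. Fix a level $0<\alpha<1$. Let $a(d,q)$ be the supremum over $p\geqslant d$, with $r=p+q$, of the asymptotic size of the nominal inner envelope test.

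**Corollary 2.** *Let $d\to\infty$ with $q=q(d)\geqslant2$. If $q/d^3\to0$, then $a(d,q)\to1$. If $q/d^3\to\infty$, then $\limsup a(d,q)\leqslant\alpha$.*

### 3·6. *Selection of $d$*

The larger critical value need not be used when the data place $\theta$ far from the singularities. We use a switching rule of the kind studied by Andrews & Cheng (2012). Let $\kappa(\theta)$ be the largest of $\|\beta\|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, the reciprocal of the $p$th singular value of $\beta$, and the reciprocal of the smallest gap between the $r$ eigenvalues of $\Sigma$. Put $\hat\nu=\nu_0$ if $\kappa(\hat\theta)\leqslant\log n$, and $\hat\nu=\nu_1$ otherwise.

**Theorem 3.** *Under* (1) *and* (3)*, the test that rejects when $\Lambda_n$ exceeds the upper $\alpha$ point of $\chi^2_{\hat\nu}$ has asymptotic size at most $\alpha$. If the true parameter converges to a point at which $\beta$ has rank $p$ and $\Sigma>0$ has distinct eigenvalues, this test agrees with the nominal test with probability tending to one.*

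Su & Cook test the dimensions $p,p-1,\ldots$ in turn and select the first one, $\hat d$, that is not rejected. Underestimation requires rejection of the true dimension $d$. With the critical values of Corollary 1 or Theorem 3, we therefore have $\operatorname{pr}(\hat d<d)\leqslant\alpha+o(1)$, uniformly over all $\Sigma$ and all $\beta$ of rank $p$.

With the nominal critical values, this probability can be arbitrarily close to one. Indeed, the proof of Theorem 2 shows that along its sequences every dimension above $d$ is also rejected, with probability tending to one.

## 4. Numerical illustrations

Table 1 evaluates the bounds for three inner envelope tests, taking $s=2$. The last column is a chi-squared tail probability obtained from Theorem 2.

Table 1. *Bounds on $\nu^*$ and on the asymptotic size of the nominal 5% test*

| $r$ | $p$ | $d$ | Nominal $\nu_0$ | Lower bound $\nu_2$ | Upper bound $\nu_1$ | Size at least |
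|---|---|---|---|---|---|---|
| 10 | 8 | 5 | 10 | 11 | 16 | 0·074 |
| 40 | 38 | 20 | 40 | 56 | 76 | 0·48 |
| 100 | 98 | 50 | 100 | 146 | 196 | 0·90 |

Distortion can be greater for general decompositions. With $(u,m,q)=(20,18,2)$ and $p=20$, the nominal 5% test has four degrees of freedom and asymptotic size above 0·97.

These are worst cases over the parameter space, and the bounds do not determine $\nu^*$ in every dimension. Theorem 2 says nothing when $\min(k,q)=1$. This includes $d=1$, the dimension selected in the data analyses of Su & Cook. There Corollary 1 shows that one extra degree of freedom suffices, and we do not know whether any is needed.

## Appendix

### *Local limits and the Gaussian inequality*

*Proof of Proposition* 1. Write $\hat\theta=\theta_n(Z_n)$. The distribution of $Z_n$ does not depend on $\theta_n$, and $Z_n\to Z$ in distribution. By invariance of $D$, the function $D_n(z,h)=nD\{\theta_n(z),\theta_n(h)\}$ does not depend on $\theta_n$ either. Taylor expansion gives $D_n(z,h)\to|z-h|^2$ locally uniformly.

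If $z_n$ and $D_n(z_n,h_n)$ are bounded, then so is $h_n$. To see this, note that $x-\log x-1=O(n^{-1})$ forces $x=1+O(n^{-1/2})$. Applied to the eigenvalues of $\Sigma^{-1}\hat\Sigma$, this bounds the covariance component of $h_n$. The first term of $D$ then bounds the other component.

Since $0\in M_n$, it follows that $\inf_{h\in M_n}D_n(z_n,h)\to\operatorname{dist}^2(z,M_\infty)$ whenever $z_n\to z$. The extended continuous mapping theorem completes the proof. □

*Proof of Proposition* 2. Let $\delta(z)=\operatorname{dist}^2(z,C)$. The function

$$\psi(z)=\{|z|^2-\delta(z)\}/2=\sup_{x\in C}(z^{\mathrm T}x-|x|^2/2)$$

is convex, so its distributional Hessian is a nonnegative definite matrix of measures. By Alexandrov's theorem, $\psi$ has a second-order Taylor expansion at almost every $z$, whose Hessian $A_0$ is the density of the absolutely continuous part (Evans & Gariepy, 1992, Ch. 6).

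Fix such a $z$. Its nearest point in $C$ is $x=\nabla\psi(z)$. Let $A=A_0+\epsilon I$ with $\epsilon>0$. For $x+w\in C$ and small $h$,

$$(z+h)^{\mathrm T}(x+w)-|x+w|^2/2\leqslant\psi(z+h)\leqslant\psi(z)+x^{\mathrm T}h+h^{\mathrm T}Ah/2.$$

For small $w$ we may take $h=A^{-1}w$, which gives

$$(z-x)^{\mathrm T}w+w^{\mathrm T}(A^{-1}-I)w/2\leqslant0.$$

This quadratic therefore has a local maximum on $C$ at $x$. Definition 2 supplies orthonormal vectors with $\sum_ie_i^{\mathrm T}A^{-1}e_i\leqslant N-\nu$. Since $A+A^{-1}\geqslant2I$, we obtain $\operatorname{tr}(A)\geqslant N-\nu$. Letting $\epsilon\to0$ shows that

$$\Delta\delta\leqslant2\nu\tag{A1}$$

in the sense of distributions. Also, $|\nabla\delta|^2=4\delta$ almost everywhere.

Let $\varphi$ be smooth, bounded and nondecreasing. Put $\Psi(y,t)=E\varphi\{t\chi^2_\nu(y/t)\}$, where $\chi^2_\nu(\lambda)$ has noncentrality $\lambda$. The Poisson mixture representation shows that $\Psi$ is smooth for $y\geqslant0$ and $t>0$. It also shows that $\Psi_y\geqslant0$, and that $\Psi_y$ and $\Psi_{yy}$ are bounded when $t$ is bounded away from zero. Since $\Psi(|w|^2,t)$ solves the heat equation on $\mathbb R^\nu$,

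$$\Psi_t=\nu\Psi_y+2y\Psi_{yy}.$$

Let $p_t$ be the $N(0,tI_N)$ density, and set $F(t)=\int\Psi(\delta,1-t)p_t$ for $0<t<1$. The function $\Psi_y(\delta,1-t)p_t$ is nonnegative and locally Lipschitz, and it and its gradient have Gaussian decay. It can therefore be used as a test function in (A1). Integration by parts gives

$$\int\Psi\,\Delta p_t=-\int\nabla\delta^{\mathrm T}\nabla(\Psi_yp_t)+\int\Psi_{yy}|\nabla\delta|^2p_t\leqslant\int(2\nu\Psi_y+4\delta\Psi_{yy})p_t=2\int\Psi_tp_t.$$

As $\partial p_t/\partial t=\Delta p_t/2$, we have $F'\leqslant0$. Letting $t$ tend to one and to zero gives $E\varphi\{\delta(Z)\}\leqslant E\varphi(\chi^2_\nu)$. □

### *The upper bound*

We use the notation of § 3·1. Call $(\theta,\mathcal S_1,\mathcal A)$ regular if $T$ is injective.

Suppose that the restriction to $M$ of a quadratic $f$ has a local maximum at $\theta$, and let $\phi$ be the differential of $f$ there. Then $\phi$ vanishes on $\mathcal L$, so

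$$\phi(B,S)=\operatorname{tr}(G^{\mathrm T}B_{21})+\operatorname{tr}(H^{\mathrm T}S_{21})$$

for some $G\in\mathbb R^{(r-u)\times k}$ and $H\in\mathbb R^{(r-u)\times u}$. By (4), $\phi$ also vanishes on the range of $T$. Hence

$$G^{\mathrm T}\beta_{22}=0,\qquad G\beta_{11}^{\mathrm T}+H\Omega_1-\Omega_0H=0.\tag{A2}$$

The dimension of $\mathcal N$ exceeds that of the domain of $T$ by $(r-u)k-mk=kq$.

**Lemma A1.** *At a regular local maximum there are $N-\nu_1$ vectors $e_i$, orthonormal under $g_\theta$, with $e_i^{\mathrm T}(\nabla^2f)e_i\leqslant0$.*

*Proof.* The Hessian is nonpositive on $\mathcal L$, because $\mathcal L$ is linear and lies in $M$ near $\theta$. The second-order condition along (4) is

$$(T\xi)^{\mathrm T}(\nabla^2f)(T\xi)+2\operatorname{tr}(G^{\mathrm T}K\beta_{12}J)\leqslant0.$$

So the Hessian is also nonpositive on $\mathcal T=\{T\xi:G^{\mathrm T}K\beta_{12}=0\}$.

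Injectivity of $T$ implies that $\beta_{22}$ has rank $m$, and then (A2) gives $\operatorname{rank}(G)\leqslant\min(k,q)$. The equation $G^{\mathrm T}K\beta_{12}=0$ imposes

$$\operatorname{rank}(G)\operatorname{rank}(\beta_{12})\leqslant\min(k,q)\min(u,m)$$

linear conditions. Thus $\mathcal L\oplus\mathcal T$ has codimension at most $\nu_1$. The two summands are orthogonal under $g_\theta$, and we take the $e_i$ from orthonormal bases of each. □

The next lemma shows that irregular points can be avoided.

**Lemma A2.** *Let $f$ be a quadratic polynomial. For almost every linear function $\lambda$, every local maximum of $f+\lambda$ on $M$ is regular, for every admissible choice of $(\mathcal S_1,\mathcal A)$.*

*Proof.* Let $\phi$ now denote the differential of $f+\lambda$ at a local maximum $\theta$. Then $\lambda$ is an affine function of $(\theta,\phi)$. It suffices to show that the irregular pairs $(\theta,\phi)$ lie in a semialgebraic set of dimension less than $N$. We use the standard facts that semialgebraic maps do not increase dimension, and that dimension is at most that of the image plus the largest dimension of a fibre (Bochnak et al., 1998).

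Let $w$ be the dimension of the space of symmetric pairs $(\Omega_1,\Omega_0)$. We first show that

$$\dim\{(\Omega_1,\Omega_0,K):K\Omega_1=\Omega_0K\}\leqslant w.\tag{A3}$$

Suppose that the common eigenvalues have multiplicities $a_i$ in $\Omega_1$ and $b_i$ in $\Omega_0$. The solutions $K$ then form a space of dimension $\sum_ia_ib_i$. Pairs with this pattern have codimension

$$\sum_i\{a_i(a_i+1)/2+b_i(b_i+1)/2-1\}\geqslant\sum_ia_ib_i,$$

which proves (A3).

*Case* 1: $\operatorname{rank}(\beta_{22})<m$. Adding any matrix of rank one to $\beta$ keeps $\theta$ in $M$. Hence $G=0$, and (A2) gives $H\Omega_1=\Omega_0H$. The pair $(\theta,\phi)$ is determined by $\mathcal S_1$, a point of the set in (A3), and a matrix $\beta$ satisfying $\operatorname{rank}\{(I-P_1)\beta\}<m$. The last condition defines a proper algebraic subset of $\mathbb R^{r\times p}$. The total dimension is therefore less than $u(r-u)+w+rp=N$.

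*Case* 2: $\operatorname{rank}(\beta_{22})=m$ and the kernel of $T$ has dimension $j\geqslant1$. Fix $(\mathcal S_1,\mathcal A)$, and let $\mathcal L_j$ be the set of such $\theta$ in $\mathcal L$.

Consider all pairs $(\theta,\xi)$ with $\theta\in\mathcal L$, $\operatorname{rank}(\beta_{22})=m$, $\xi\neq0$ and $T\xi=0$. Classify them by $a=\operatorname{rank}(K)$ and $b=\operatorname{rank}(J)$. Since $K\beta_{11}=\beta_{22}J$, we have $b\leqslant a$ and $a\geqslant1$.

By (A3), the triple $(\Omega_1,\Omega_0,K)$ contributes at most $w$ dimensions. The matrix $J$ contributes $b(m+k-b)$. Given $K$ and $J$, the equation $K\beta_{11}=\beta_{22}J$ imposes $(r-u)k-(r-u-a)(k-b)$ independent linear conditions on $\beta$. The dimension of the class thus falls short of $\dim\mathcal L$ by at least

$$(r-u)k-(r-u-a)(k-b)-b(m+k-b)=bq+(a-b)(k-b)>0.$$

It follows that $\dim\mathcal L_j+j<\dim\mathcal L$.

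For $\theta\in\mathcal L_j$, the functionals $\phi$ that vanish on $\mathcal L$ and on the range of $T$ form a space of dimension $kq+j$. Letting $\mathcal S_1$ and $\mathcal A$ vary, we obtain a total dimension of at most

$$u(r-u)+km+\dim\mathcal L_j+kq+j<(r-u)(u+k)+\dim\mathcal L=N.\qquad\square$$

*Proof of Proposition* 3. Let the quadratic $f$ have a local maximum on $M_\infty$ at $x$. For $\epsilon>0$, the point $x$ is the unique maximizer of $f_\epsilon(h)=f(h)-\epsilon|h-x|^2$ over the part of $M_\infty$ in a small closed ball centred at $x$.

The set $M$ is closed in the parameter space, by compactness of the Grassmann manifolds. For large $n$, the part of $M_n$ in the ball is therefore nonempty and compact. The map $h\mapsto\theta_n(h)$ is affine, so Lemma A2 gives linear functions $\lambda_n\to0$ such that all local maxima of $f_\epsilon+\lambda_n$ on $M_n$ are regular.

Let $x_n$ maximize this function over the part of $M_n$ in the ball. Every limit point of $x_n$ lies in $M_\infty$, and $x$ is a limit of points of $M_n$. Hence $x_n\to x$, and $x_n$ is eventually a local maximum on $M_n$.

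In the coordinates $h$, the Fisher metric at $x_n=(B_n,S_n)$ is $n^{-1}$ times the Fisher metric at $(0,I+n^{-1/2}S_n)$. The latter converges to the Euclidean metric. Applying Lemma A1 and passing to a subsequence, we obtain $N-\nu_1$ orthonormal vectors with $e_i^{\mathrm T}(\nabla^2f)e_i\leqslant2\epsilon$. Let $\epsilon\to0$ and pass to a subsequence again. □

*Proof of Theorem* 1. If (5) failed at some $x$, it would fail along a sequence $\theta_n\in M$ having a local limit. But Propositions 1–3 give

$$\limsup\operatorname{pr}_{\theta_n}(\Lambda_n>x)\leqslant\operatorname{pr}\{\operatorname{dist}^2(Z,M_\infty)\geqslant x\}\leqslant\operatorname{pr}(\chi^2_{\nu_1}>x).\qquad\square$$

### *The lower bound*

The idea is to make one of the equations defining $M$ behave like a sum of squares, so that it forces many coordinates to vanish.

Let $y(t)=(1,t,\ldots,t^{s-1})^{\mathrm T}$ and $x(t)=(1,t,\ldots,t^{u-s-1})^{\mathrm T}$. For $l=1,\ldots,u$, put $y_l=y(l)$, $x_l=x(l)$ and $\omega_l=\prod_{j\neq l}(l-j)^{-1}$. Divided differences of order $u-1$ annihilate polynomials of degree at most $u-2$, so

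$$\sum_l\omega_ly_l^{\mathrm T}\Xi x_l=0\qquad(\Xi\in\mathbb R^{s\times(u-s)}).\tag{A4}$$

**Lemma A3.** *There is a nonempty open set of matrices $(A_1,\ldots,A_u)$, each $(u-s)\times s$, for which*

$$Q(\Xi)=\sum_l\omega_ly_l^{\mathrm T}\Xi A_l\Xi x_l$$

*is positive definite on $\mathcal X=\{\Xi:y_l^{\mathrm T}\Xi x_l=0,\ l=1,\ldots,u\}$.*

The space $\mathcal X$ is the real form of the completely entangled subspace of Parthasarathy (2004). Its use here was suggested by the work of Johnston (2013) on partial transposes.

*Proof.* Identify $\Xi$ with the polynomial $\pi(t,t')=y(t)^{\mathrm T}\Xi x(t')$, whose total degree is at most $u-2$. Let $\mathcal X_i$ consist of those polynomials divisible by $(t-t')^i$. Then $\mathcal X_1=\mathcal X$ and $\mathcal X_s=\{0\}$. With superscripts denoting derivatives, put

$$Q_i(\Xi)=(-1)^i\sum_l\{y_l^{\mathrm T}\Xi x^{(i)}(l)\}\{y^{(i)}(l)^{\mathrm T}\Xi x_l\}.$$

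Any linear combination of the $Q_i$ has the required form.

If $\pi=(t-t')^i\tilde\pi$, then $Q_i(\Xi)=(i!)^2\sum_l\tilde\pi(l,l)^2$. Thus $Q_i$ is nonnegative on $\mathcal X_i$, with null space $\mathcal X_{i+1}$. If a form is positive definite on $\mathcal X_{i+1}$, adding a large multiple of $Q_i$ makes it positive definite on $\mathcal X_i$. Downward induction gives the required form, and positive definiteness is an open condition. □

*Proof of Theorem* 2.

*Step* 1: *construction.* Label an orthonormal basis of $\mathbb R^r$ as $v_l$ and $e_{li}$ $(l=1,\ldots,u;\ i=1,\ldots,s-1)$, together with $r-us$ further vectors. The condition on $m$ gives $r-us\geqslant q-s$. Let $c_{l1},\ldots,c_{l,s-1}$ be a basis of the orthogonal complement of $y_l$ in $\mathbb R^s$.

Define $W\in\mathbb R^{r\times q}$ and $U\in\mathbb R^{r\times(u-s)}$ through their rows in this basis:

$$W^{\mathrm T}v_l=0,\quad U^{\mathrm T}v_l=x_l,\qquad W^{\mathrm T}e_{li}=\begin{pmatrix}c_{li}\\0\end{pmatrix},\quad U^{\mathrm T}e_{li}=A_lc_{li}.$$

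Take the remaining rows of $W$ to be nonzero and to include the last $q-s$ coordinate vectors of $\mathbb R^q$. Then $(W,U)$ has full column rank, whatever the remaining rows of $U$.

By Lemma A3, the rows of $U$ other than the $x_l$ can vary over an open set while $Q$ stays positive definite on $\mathcal X$. A generic choice ensures the following.

(G) The only set of $u$ rows of $(W,U)$ with rank at most $u-s$ is the set indexed by $v_1,\ldots,v_u$.

Indeed, any other set contains a row with nonzero $W$ part, and $u-s$ more rows. These $u-s+1$ rows are independent if the first has zero $U$ part and the others have independent $U$ parts. Such a choice exists because any $u-s$ of the $x_l$ are independent. Some minor is therefore a nonzero polynomial in the free entries, which proves (G).

For large $n$, let $\Sigma_n$ be diagonal in this basis. Give it eigenvalue $l$ on $v_l$, eigenvalue $l-in^{-1/3}$ on $e_{li}$, and distinct integer eigenvalues greater than $u$ on the remaining vectors.

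Let $\Phi_1\in\mathbb R^{r\times(m+s)}$ be an orthonormal basis matrix for $\operatorname{span}(W,U)^\perp$. Let $\Phi_2\in\mathbb R^{r\times(k-s)}$ satisfy $W^{\mathrm T}\Phi_2=0$, and put

$$\beta_n=(\Phi_1,\ n^{-1}\Phi_2).$$

Then $\theta_n\in M$, with $\mathcal S_1=\operatorname{span}(v_1,\ldots,v_u)$ and $\mathcal S_3=\operatorname{span}(W)$. Under (3), choose $\Phi_2$ so that $\operatorname{span}(\beta_n)=\operatorname{span}(W)^\perp$. The only eigenvectors in this space are multiples of the $v_l$, so the inner envelope has dimension exactly $d$.

*Step* 2: *nearby null parameters.* Since $\Sigma_n$ has a positive definite limit, a fixed invertible linear map identifies each point of a local limit with a pair $(B,S)=\lim(B_n,S_n)$ for which

$$(\beta',\Sigma')=(\beta_n+n^{-1/2}B_n,\ \Sigma_n+n^{-1/2}S_n)\in M.$$

Partition $B=(B^{(1)},B^{(2)})$ like $\beta_n$. We show that $(B,S)$ satisfies $\nu_2$ fixed independent linear equations, passing to subsequences when convenient.

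The eigenvalue gaps of $\Sigma_n$ are at least $n^{-1/3}$. Hence $\Sigma'$ has simple eigenvalues, and its eigenvectors converge to the basis vectors. Let $v_l'$ be the eigenvector near $v_l$, scaled so that $v_l^{\mathrm T}v_l'=1$. Its eigenvalue is $\lambda_l'=l+O(n^{-1/2})$. For any other basis vector $e$, with eigenvalue $\lambda_e$ under $\Sigma_n$,

$$e^{\mathrm T}v_l'=n^{-1/2}e^{\mathrm T}S_nv_l'/(\lambda_l'-\lambda_e).$$

With $\sigma=n^{-1/6}$, this gives

$$v_l'=v_l+\sigma\sum_i\zeta_{li}e_{li}+n^{-1/2}\{a_l(S)+o(1)\},\qquad \zeta_{li}\to e_{li}^{\mathrm T}Sv_l/i,\tag{A5}$$

where each $a_l$ is a fixed linear map.

There is a $q$-dimensional space $\mathcal S_3'$ orthogonal to $\operatorname{span}(\beta')$ and to $u$ eigenvectors of $\Sigma'$. Any limit of $\mathcal S_3'$ lies in $\operatorname{span}(W,U)$ and is orthogonal to $u$ basis vectors. The corresponding rows of $(W,U)$ have rank at most $u-s$. By (G), the eigenvectors are the $v_l'$, and the limit is $\operatorname{span}(W)$. Thus $\mathcal S_3'$ has a basis matrix

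$$W'=W-U\Xi_n^{\mathrm T}+\Phi_1\Pi_n^{\mathrm T},\qquad \Xi_n\to0,\quad \Pi_n\to0.$$

The equation $W'^{\mathrm T}\beta'=0$ gives $n^{1/2}\Pi_n\to-W^{\mathrm T}B^{(1)}$ and

$$W^{\mathrm T}B^{(2)}=0.\tag{A6}$$

Put $c_l=\sum_i\zeta_{li}c_{li}$, so that $y_l^{\mathrm T}c_l=0$ for every $n$. By (A5), the equation $W'^{\mathrm T}v_l'=0$ becomes

$$\Xi_n(x_l+\sigma A_lc_l)=\sigma\begin{pmatrix}c_l\\0\end{pmatrix}+n^{-1/2}\{\rho_l+o(1)\},\tag{A7}$$

where $\rho_l=W^{\mathrm T}a_l(S)-W^{\mathrm T}B^{(1)}\Phi_1^{\mathrm T}v_l$.

*Step* 3: *the sum of squares.* Let $\Xi_{n0}$ denote the first $s$ rows of $\Xi_n$. The $x_l$ span $\mathbb R^{u-s}$, so (A7) shows that $\Xi_{n0}/\sigma$ converges to a matrix $\Xi$ with $\Xi x_l=\lim c_l$. In particular, $\Xi\in\mathcal X$.

Multiply the first $s$ rows of (A7) by $\omega_ly_l^{\mathrm T}$ and sum over $l$. The terms of order $\sigma$ vanish exactly, by (A4) and $y_l^{\mathrm T}c_l=0$. What remains is

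$$\sigma\sum_l\omega_ly_l^{\mathrm T}\Xi_{n0}A_lc_l=O(n^{-1/2}).$$

Dividing by $\sigma^2=n^{-1/3}$ and taking limits gives $Q(\Xi)=0$. By Lemma A3, $\Xi=0$. Hence $c_l\to0$, which means that

$$e_{li}^{\mathrm T}Sv_l=0\qquad(l=1,\ldots,u;\ i=1,\ldots,s-1).\tag{A8}$$

*Step* 4: *counting.* Let $\rho_{l1}$ hold the last $q-s$ coordinates of $\rho_l$. By (A7), the last $q-s$ rows of $n^{1/2}\Xi_n$ converge to a matrix that maps each $x_l$ to $\rho_{l1}$. Therefore

$$\sum_l\gamma_l\rho_{l1}=0\quad\text{whenever}\quad\sum_l\gamma_lx_l=0.\tag{A9}$$

These $\gamma$ form a space of dimension $s$. For each of them, $\sum_l\gamma_lv_l$ lies in $\operatorname{span}(\Phi_1)$, so the map $\gamma\mapsto\Phi_1^{\mathrm T}\sum_l\gamma_lv_l$ is injective. For given $S$, (A9) thus imposes $s(q-s)$ independent conditions on $B^{(1)}$.

Equation (A6) involves only $B^{(2)}$, and (A8) involves only $S$. The total number of independent conditions is

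$$q(k-s)+u(s-1)+s(q-s)=\nu_2.$$

Every local limit along $\theta_n$ therefore lies in a linear subspace of codimension $\nu_2$. The theorem follows from Proposition 1.

Finally, under (3), consider testing a dimension $d'>d$. A bounded sequence of local null parameters would give, as in Step 2, a set of $d'$ basis vectors any $d$ of which are $v_1,\ldots,v_d$. This is impossible. By the boundedness argument in the proof of Proposition 1, the statistic for $d'$ tends to infinity in probability, as asserted in § 3·6. □

### *Consequences for inner envelopes*

*Proof of Corollary* 1. The upper bound is Theorem 1 under (3). For the lower bound, take $2\leqslant s=q<d$ and $p=q(d-1)$. Theorem 2 gives $\nu^*/(dq)\geqslant2-1/q-q/d$. Put $d=q^2$ and let $q\to\infty$. □

*Proof of Corollary* 2. We have $\nu_1-\nu_0\leqslant d^2$. If $q/d^3\to\infty$, this is $o(\nu_0^{1/2})$. Theorem 1 and the normal approximation to the chi-squared distribution then give the second assertion.

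For the first, let $d\geqslant8$, and take $s=\min(q,\lfloor d/4\rfloor)$ and $p=s(d-1)$. Then $\nu_2-\nu_0\geqslant ds/4$. If $q/d^3\to0$, then $ds/(dq)^{1/2}\to\infty$, and the rejection probability bounded in Theorem 2 tends to one. □

*Proof of Theorem* 3. The second assertion follows from consistency of $\hat\theta$ and continuity of $\kappa$ where it is finite.

For the first, take $\theta_n\in M$. By passing to subsequences, we may assume that a local limit exists, and that either $\kappa(\theta_n)>2\log n$ for all $n$ or $\kappa(\theta_n)\leqslant2\log n$ for all $n$.

If $Z_n$ is bounded and $\kappa(\hat\theta)\leqslant\log n$, then $|\hat\theta-\theta_n|=O(n^{-1/2}\log n)$. This implies that $\kappa(\theta_n)\leqslant2\log n$ for large $n$. In the first case, therefore, $\hat\nu=\nu_1$ with probability tending to one, and Theorem 1 applies.

In the second case $\beta_{11}$ is square and invertible. Applying $\beta_n$ to the vector with blocks $-\beta_{11}^{-1}\beta_{12}z$ and $z$ shows that the smallest singular value of $\beta_{22}$ is at least that of $\beta_n$. The eigenvalue gaps bound $K$ in terms of $K\Omega_1-\Omega_0K$. Together these give $|\xi|\leqslant L_n|T\xi|$, where $L_n$ denotes a quantity bounded by a power of $\log n$.

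The $h$ for which $\theta_n(h)-\theta_n=\ell+T\xi$, for some $\ell\in\mathcal L$ and some $\xi$, thus form a subspace of codimension $\nu_0$. For bounded $h$ in this subspace, both $\ell$ and $\xi$ are $O(n^{-1/2}L_n)$. Start the curve (4) at $\theta_n+\ell$ and evaluate it at $t=1$. This gives a point of $M$ within $O(n^{-1}L_n)$ of $\theta_n(h)$, so $\operatorname{dist}(h,M_n)\to0$.

Hence $M_\infty$ contains a linear subspace of codimension $\nu_0$. By Proposition 1, the limit of $\Lambda_n$ is stochastically no larger than $\chi^2_{\nu_0}$. Since $\hat\nu\geqslant\nu_0$, the proof is complete. □
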